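# A NECESSARY AND SUFFICIENT CONDITION FOR STABILITY OF EXACT PENALTY AND THE LEAST STABLE PENALTY COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalty function $f+\lambda\,\mathrm{dist}(g,K)$ for the problem $f(x)\to\min$, $g(x)\in K$, where $x$ ranges over a complete metric space and $K$ is a closed subset of a Banach space. The data undergo uniformly small perturbations, with Lipschitz constant $M$ for the objective and $\rho$ for the constraint mapping. We assume that the unperturbed problem is feasible, that some penalty function is bounded below, that the constraint mapping is continuous, and that the objective is lower semicontinuous and $L$-Lipschitz near the approximate solutions. For $M>L$ we prove that a single coefficient is exact for all sufficiently small perturbations if and only if $\rho<\gamma$. Here $\gamma$ is the lower limit of the slope of the constraint violation at approximate solutions. We find the infimum of these coefficients. We also show that for $\rho>\gamma$ some arbitrarily small perturbation has a discontinuous optimal value. No compactness condition is used, and solutions need not exist.

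*Mathematics Subject Classification*: 49M30, 49J53, 90C26, 90C31.

*Key words and phrases*: Ekeland's variational principle, Exact penalty, Stability, Strong slope.

## 1. INTRODUCTION

Exact penalization, which goes back to Eremin [10] and Zangwill [17], replaces a constrained problem by one unconstrained problem with a finite penalty coefficient. Surveys can be found in [3, 6]. Since the data of a problem are seldom known precisely, one wants a coefficient which works for all nearby problems at once.

In infinite dimensions minimizers may not exist. Zaslavski [18] therefore required that approximate solutions of the penalized problem lie near approximate solutions of the constrained one. This is the *generalized exact penalty property*. In [19] he proved that it survives perturbations of the data, for one equality or inequality constraint in a Banach space whose right-hand side is not a Clarke critical value.

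The starting point of the present paper is the stronger result in [20]. It concerns one locally Lipschitz constraint and a coercive objective. Its main hypotheses are that the constraint function satisfies a Palais–Smale condition and that no solution is a critical point of this function. Several inequality constraints are treated in [21]; see also [22]. These conditions are only sufficient, and the proof in [20] gives no value for the coefficient.

For one fixed problem, necessary and sufficient conditions for exactness are known. See Burke [3], Dolgopolik [6, 7], and Jiao, Pham and Tuyen [15]. They do not determine when a coefficient is common to all perturbed problems, or how large it must be.

Our goal is to answer these two questions for the problem
$$f_0(x)\to\min\ \text{ subject to }\ g_0(x)\in K .$$
This format covers any mixture of equalities and inequalities, as well as operator constraints and nonconvex sets $K$. We use a number $\gamma$ and a function $\sigma(\lambda)$. They are the lower limits, at approximate solutions, of the slopes of the constraint violation and of the penalty function. Let $L,M,\rho$ and the assumptions be as in the abstract, with $M>L$. We prove the following.

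- A common exact coefficient exists if and only if $\rho<\gamma$. The stability asserted in [20] is equivalent to $\gamma>0$.
- If $\rho<\gamma<\infty$, the infimum of the common coefficients is the larger of two numbers. One is the least exact coefficient of the unperturbed problem. The other is the unique root of $\sigma(\lambda)=M+\lambda\rho$.
- Above this threshold, for small $\delta$, every $\delta$-approximate solution of a penalized problem is within $\delta/\kappa$ of a $\delta$-approximate solution of the constrained problem. We find the supremum of the admissible constants $\kappa$ in the estimate (2.4) below.
- If $\rho>\gamma$, the optimal value of some perturbed problem jumps under arbitrarily small changes of the right-hand side.

For $M\le L$ the condition $\rho<\gamma$ need not be necessary (Example 5.2). For such $M$, and for non-Lipschitz objectives, we give a nonlocal criterion which covers small $\rho$ only. We also show that the inequality-constrained theorem of [20] needs a two-sided Palais–Smale condition in place of the one-sided condition stated there.

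Several of our tools are known. The strong slope was introduced in [5]. Its combination with Ekeland's principle, also on the graph of a mapping, is standard in the theory of metric regularity [1, 13], and our sufficiency proof is of this type. That regularity is stable up to a precise Lipschitz radius is the subject of [8, 11, 14], and the use of rank-one Lipschitz perturbations comes from Ioffe [14]. The relation between penalty coefficients and Lagrange multipliers goes back to Han and Mangasarian [12], among others. To our knowledge, the converse statements for penalty functions and the exact threshold are new.

Section 2 states the results, Section 3 prepares the proofs, and Section 4 completes them. Section 5 contains the comparison with [20] and examples.

## 2. THE MAIN RESULTS

Let $(X,d)$ be a complete metric space, $Y$ a Banach space and $K\subset Y$ a nonempty closed set. Write $d_K(w)=\mathrm{dist}(w,K)$, denote closed balls by $B(x,r)$, and put $\inf\emptyset=\infty$. For $f:X\to\mathbb R$, $g:X\to Y$ and $\lambda>0$ set
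$$\mathrm{val}(f,g)=\inf\{f(x):g(x)\in K\},\qquad \psi_\lambda^{f,g}=f+\lambda\, d_K\circ g .$$
Clearly $\inf\psi_\lambda^{f,g}\le \mathrm{val}(f,g)$. A point $x$ is a *$\delta$-minimizer* of a function $h$ if $h(x)\le\inf h+\delta$.

Fix a lower semicontinuous $f_0:X\to\mathbb R$ and a continuous $g_0:X\to Y$. For $c\in Y$ put $\varphi_c(x)=d_K(g_0(x)+c)$. Throughout the paper we assume:

**(H1)** $g_0^{-1}(K)\ne\emptyset$, and $f_0+\lambda_*\varphi_0$ is bounded below for some $\lambda_*\ge0$.

Then the number
$$v=\lim_{\eta\to0+}\inf\{f_0(x):\varphi_0(x)\le\eta\}$$
is finite, and $v\le \mathrm{val}(f_0,g_0)$. The sets of approximate solutions
$$S(\eta)=\{x:\ f_0(x)\le v+\eta,\ \varphi_0(x)\le\eta\},\qquad\eta>0,$$
are nonempty. Hence $\inf(f_0+\lambda\varphi_0)\le v$ for all $\lambda\geq 0$. Put
$$\bar\lambda=\inf\{\lambda\ge0:\ f_0+\lambda\varphi_0\ge v\text{ on }X\}.$$
When $v=\mathrm{val}(f_0,g_0)$, this is the least exact coefficient of the unperturbed problem. The second assumption is in force only where it is mentioned.

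**(H2)** There are $L\ge0$ and $r_0>0$ such that $|f_0(z)-f_0(x)|\le L\,d(z,x)$ whenever $x\in S(r_0)$ and $d(z,x)\le r_0$.

The *strong slope* and the *global slope* of $h:X\to\mathbb R$ at $x$ are
$$|\nabla h|(x)=\limsup_{z\to x,\ z\neq x}\frac{(h(x)-h(z))_+}{d(x,z)},\qquad |\nabla h|^\diamond(x)=\sup_{z\ne x}\frac{(h(x)-h(z))_+}{d(x,z)} .$$
The first is $0$ at isolated points, and the second is $0$ if $X=\{x\}$. Let
$$T(\eta)=\{(x,c)\in S(\eta)\times Y:\ \|c\|\le\eta,\ \varphi_c(x)>0\},$$
and define, with values in $[0,\infty]$,
$$\gamma=\lim_{\eta\to0+}\inf_{(x,c)\in T(\eta)}|\nabla\varphi_c|(x),\qquad \sigma(\lambda)=\lim_{\eta\to0+}\inf_{(x,c)\in T(\eta)}|\nabla(f_0+\lambda\varphi_c)|(x).\tag{2.1}$$
Let $\Sigma(\lambda)$ be defined like $\sigma(\lambda)$ with the global slope, so that $\Sigma(\lambda)\ge\sigma(\lambda)$. For $M,\rho\ge0$ put
$$\tau(M,\rho)=\inf\{\lambda>0:\ \sigma(\lambda)>M+\lambda\rho\}.\tag{2.2}$$

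Denote by $\mathcal U(\alpha,M,\rho)$ the set of pairs $(f,g)$ such that
$$\sup_X|f-f_0|\le\alpha,\quad \sup_X\|g-g_0\|\le\alpha,\quad \mathrm{Lip}(f-f_0)\le M,\quad \mathrm{Lip}(g-g_0)\le\rho .$$
A change of the right-hand side is the addition of a constant to $g$. By (H1), $\mathrm{val}(f,g)>-\infty$ for all these pairs.

We call $\lambda>0$ *$(M,\rho)$-stable* if there is $\alpha>0$ such that
$$\mathrm{val}(f,g)=\inf\psi_\lambda^{f,g}\quad\text{for all }(f,g)\in\mathcal U(\alpha,M,\rho).$$
Let $\Lambda(M,\rho)$ be the infimum of all such $\lambda$. Taking $(f,g)=(f_0,g_0)$ shows that
$$\Lambda(M,\rho)\ge\bar\lambda .\tag{2.3}$$

In our setting the conclusion of the main theorems of [20] takes the following form.

**(G)** For each $M>0$ there are $\alpha,\lambda_0>0$ such that for each $\epsilon>0$ there is $\delta>0$ with this property. If $\lambda\ge\lambda_0$, $(f,g)\in\mathcal U(\alpha,M,\alpha)$ and $x$ is a $\delta$-minimizer of $\psi_\lambda^{f,g}$, then some $y\in g^{-1}(K)$ satisfies $d(x,y)\le\epsilon$ and $f(y)\le\psi_\lambda^{f,g}(x)$.

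**Theorem 2.1.** *Let $M,\rho\ge0$, $\kappa>0$ and $\lambda_0>\bar\lambda$. Suppose that $\Sigma(\lambda_0)>M+\lambda_0\rho+\kappa$, which holds if $\sigma(\lambda_0)>M+\lambda_0\rho+\kappa$. Then there is $\alpha>0$ such that the following is true for all $(f,g)\in\mathcal U(\alpha,M,\rho)$ and all $\lambda\ge\lambda_0$. We have $\mathrm{val}(f,g)=\inf\psi_\lambda^{f,g}$, and for each $\alpha$-minimizer $x$ of $\psi^{f,g}_\lambda$ there is $y\in g^{-1}(K)$ with*
$$f(y)+\kappa\,d(x,y)\le\psi_\lambda^{f,g}(x).\tag{2.4}$$

If $x$ is a $\delta$-minimizer with $\delta\le\alpha$, then (2.4) gives $d(x,y)\le\delta/\kappa$ and $f(y)\le\mathrm{val}(f,g)+\delta$.

The next theorem is our main result.

**Theorem 2.2.** *Assume (H2), and let $M>L$ and $\rho\ge0$.*

1. *$\Lambda(M,\rho)=\max\{\bar\lambda,\tau(M,\rho)\}$.*
2. *$\Lambda(M,\rho)<\infty$ if and only if $\rho<\gamma$. In this case*
$$\frac{M-L}{\gamma-\rho}\le\tau(M,\rho)\le\frac{M+L}{\gamma-\rho}.\tag{2.5}$$
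*If $\rho<\gamma<\infty$, then $\tau(M,\rho)$ is the only positive root of $\sigma(\lambda)=M+\lambda\rho$.*
3. *Let $\lambda_0>\Lambda(M,\rho)$. Then $\kappa_0=\sigma(\lambda_0)-M-\lambda_0\rho$ is positive. The conclusion of Theorem 2.1 holds for every $\kappa\in(0,\kappa_0)$ and fails for every $\kappa>\kappa_0$.*

**Theorem 2.3.** *Assume (H2), and let $M>L$, $\rho>\gamma$ and $\alpha>0$. Then there are $(f,g)\in\mathcal U(\alpha,M,\rho)$, a unit vector $e\in Y$ and $\Delta>0$ such that $f$ has a unique minimizer on $g^{-1}(K)$ and*
$$\mathrm{val}(f,g+te)\ge\mathrm{val}(f,g)+\Delta\quad\text{for all sufficiently small }t>0 .$$

**Corollary 2.1.** *Under (H2) the following are equivalent.*

1. *$\gamma>0$.*
2. *Property (G) holds.*
3. *$\Lambda(M,0)<\infty$ for some $M>L$.*
4. *There are $M>L$ and $\alpha>0$ such that $c\mapsto\mathrm{val}(f,g+c)$ is upper semicontinuous at $0$ for every $(f,g)\in\mathcal U(\alpha,M,\alpha)$ with $g^{-1}(K)\neq\emptyset$.*

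Thus the purely qualitative property 4 already forces a common exact coefficient. The next result needs neither (H2) nor a lower bound on $M$.

**Theorem 2.4.** *Let $M\ge0$ and $\lambda>0$. If $\lambda>\bar\lambda$ and $\Sigma(\lambda)>M$, then $\lambda$ is $(M,\rho)$-stable for all small $\rho\ge0$. If $\Sigma(\lambda)<M$, then no $\mu\in(0,\lambda)$ is $(M,0)$-stable. Property (G) holds if and only if $\bar\lambda<\infty$ and $\sup_{\lambda>\bar\lambda}\Sigma(\lambda)=\infty$.*

For differentiable data, $\tau$ is the limiting size of the approximate Lagrange multipliers. Let $N(\eta)$ be the set of $(x,y^*)\in S(\eta)\times Y^*$ with $\|y^*\|=1$ and $\sup_Ky^*\le y^*(g_0(x))+\eta$.

**Theorem 2.5.** *Assume (H2). Let $X$ be a Banach space and let $K$ be convex. Suppose that $f_0$ and $g_0$ are Fréchet differentiable at each point of $S(r_0)$ and that $g_0'$ is bounded on $S(r_0)$. Then*
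$$\gamma=\lim_{\eta\to0+}\inf_{(x,y^*)\in N(\eta)}\|y^*\circ g_0'(x)\|.$$
*Moreover, for $M>L$ and $\rho\ge0$, with $\sup\emptyset=0$,*
$$\tau(M,\rho)=\lim_{\eta\to0+}\sup\{\lambda>0:\ \|f_0'(x)+\lambda y^*\circ g_0'(x)\|\le M+\lambda\rho\ \text{ for some }(x,y^*)\in N(\eta)\}.$$

## 3. AUXILIARY RESULTS

We use Ekeland's principle [9] in the following form. Let $h$ be a real lower semicontinuous function, bounded below on a complete metric space. For every point $x$ and every $\kappa>0$ there is $y$ such that
$$h(y)+\kappa d(x,y)\le h(x),\qquad h(z)+\kappa d(z,y)\ge h(y)\ \text{ for all }z.\tag{3.1}$$

**Lemma 3.1.** *Assume (H2). Then $\lambda\gamma-L\le\sigma(\lambda)\le\lambda\gamma+L$ for all $\lambda>0$. Let $M>L$, $\rho\ge0$ and $\tau=\tau(M,\rho)$. Then*
$$\sigma(\lambda)<M+\lambda\rho\ \text{ for }0<\lambda<\tau,\qquad\sigma(\lambda)>M+\lambda\rho\ \text{ for }\lambda>\tau .$$
*Further, $\tau<\infty$ if and only if $\rho<\gamma$, and then (2.5) holds. If $0<\tau<\infty$, then $\sigma(\tau)=M+\tau\rho$.*

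*Proof.* For $t\ge0$ put
$$q(t)=\lim_{\eta\to0+}\inf_{(x,c)\in T(\eta)}|\nabla(\varphi_c+tf_0)|(x).$$
Then $q(0)=\gamma$ and $q(1/\lambda)=\sigma(\lambda)/\lambda$. By (H2), $q(t)\le q(t')+L|t-t'|$ for all $t,t'\ge0$. This gives the first assertion.

If $\gamma=\infty$, then $\sigma\equiv\infty$ and $\tau=0$, and the remaining assertions are clear.

Let $\gamma<\infty$. The function $t\mapsto q(t)-Mt$ is continuous and strictly decreasing, and
$$\gamma-(M+L)t\le q(t)-Mt\le\gamma-(M-L)t.$$
The sign of $\sigma(\lambda)-M-\lambda\rho$ is that of $q(t)-Mt-\rho$ at $t=1/\lambda$. If $\rho\ge\gamma$, this sign is always negative, so $\tau=\infty$. If $\rho<\gamma$, the equation $q(t)-Mt=\rho$ has exactly one root $t_*$. It lies between $(\gamma-\rho)/(M+L)$ and $(\gamma-\rho)/(M-L)$, and $\tau=1/t_*$. ∎

**Lemma 3.2.** *If (H2) holds and $\gamma>0$, then $\bar\lambda<\infty$ and $v=\mathrm{val}(f_0,g_0)$.*

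*Proof.* Choose $\gamma'>0$ and $\eta\in(0,\min\{1,r_0\})$ such that $|\nabla\varphi_c|(x)>\gamma'$ on $T(\eta)$. Let $m_*=\inf(f_0+\lambda_*\varphi_0)$. Choose $\lambda>\lambda_*$ with
$$\lambda\gamma'\ge L+1,\qquad(\lambda-\lambda_*)\eta\ge v+1-m_*,$$
and put $h=f_0+\lambda\varphi_0$.

Let $\epsilon\in(0,\eta)$. By (3.1) there is an $\epsilon$-minimizer $x$ of $h$ with $|\nabla h|(x)\le1$. Since $\inf h\le v$, we have $f_0(x)\le v+\eta$ and $(\lambda-\lambda_*)\varphi_0(x)\le v+1-m_*$. Thus $x\in S(\eta)$.

By (H2), $\lambda|\nabla\varphi_0|(x)\le1+L\le\lambda\gamma'$. So $(x,0)\notin T(\eta)$, which means that $g_0(x)\in K$. Therefore
$$v\le\mathrm{val}(f_0,g_0)\le f_0(x)\le\inf h+\epsilon\le v+\epsilon .$$
Letting $\epsilon\to0$ gives $\inf h=v=\mathrm{val}(f_0,g_0)$. ∎

The next lemma turns a small slope at an infeasible point into an obstruction in one direction at a feasible point. It requires neither convexity of $K$ nor existence of nearest points.

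**Lemma 3.3.** *Let $u:X\to\mathbb R$ be lower semicontinuous and let $\lambda,\epsilon>0$. Suppose that $\varphi_c(x)>0$ and $|\nabla(u+\lambda\varphi_c)|(x)<s$. Then there are $\bar x\in B(x,\epsilon)$, $b\in Y$, a unit vector $e\in Y$ and $r>0$ such that*
$$g_0(\bar x)+b\in K,\qquad\|b\|\le\|c\|+\varphi_c(x)+\epsilon,$$
*and*
$$u(z)+s\,d(z,\bar x)\ge u(\bar x)+(\lambda-\epsilon)t\tag{3.2}$$
*whenever $d(z,\bar x)\le r$, $0\le t\le r$ and $g_0(z)+b+te\in K$.*

*Proof.* Put $m=u(x)+\lambda\varphi_c(x)$. There are $s'\in(0,s)$ and $r_1>0$ such that
$$u(z)+\lambda\varphi_c(z)+s'd(z,x)\ge m\quad\text{for }z\in B(x,r_1).$$
Fix $\beta$ with $0<\beta<\min\{\epsilon/2,\ \varphi_c(x),\ r_1/2,\ s-s'\}$.

The set
$$G=\{(z,w)\in B(x,r_1)\times Y:\ g_0(z)+c-w\in K\}$$
is closed, hence complete in the sum metric. On $G$ we have $\|w\|\ge\varphi_c(z)$. Hence the lower semicontinuous function
$$\Phi(z,w)=u(z)+\lambda\|w\|+s'd(z,x)$$
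is at least $m$ on $G$.

Choose $w_0$ with $(x,w_0)\in G$ and $\|w_0\|\le\varphi_c(x)+\min\{\beta,\beta^2/\lambda\}$. Then $\Phi(x,w_0)\le m+\beta^2$. By (3.1) with $\kappa=\beta$ there is $(\bar x,\bar w)\in G$ such that $d(\bar x,x)+\|\bar w-w_0\|\le\beta$ and
$$\Phi(z,w)+\beta\,(d(z,\bar x)+\|w-\bar w\|)\ge\Phi(\bar x,\bar w)\quad\text{for all }(z,w)\in G.\tag{3.3}$$
In particular,
$$0<\varphi_c(x)-\beta\le\|\bar w\|\le\varphi_c(x)+2\beta .$$

Set $b=c-\bar w$, $e=\bar w/\|\bar w\|$ and $r=\min\{r_1/2,\|\bar w\|\}$. The assertions about $b$ follow at once.

Let $z$ and $t$ be as in the statement, and put $w=\bar w-te$. Then $(z,w)\in G$, $\|w\|=\|\bar w\|-t$ and $\|w-\bar w\|=t$. By (3.3) and the triangle inequality,
$$u(z)+(s'+\beta)d(z,\bar x)\ge u(\bar x)+(\lambda-\beta)t .$$
This implies (3.2). ∎

We now build a perturbed problem in which this local obstruction determines the global optimal value.

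**Proposition 3.1.** *Assume (H2). Let $M>L$, $\rho\ge0$, $0<\alpha\le Mr_0$ and $\lambda,\epsilon>0$. Let $u$ be either $f_0$ or $0$, and let*
$$s>\lim_{\eta\to0+}\inf_{(x,c)\in T(\eta)}|\nabla(u+\lambda\varphi_c)|(x).$$
*Then there are a pair $(f,g)$, a point $\bar x\in g^{-1}(K)$ with $f(\bar x)=f_0(\bar x)\le v+\alpha$, a unit vector $e\in Y$ and numbers $t_0,\Delta>0$ with the following property. For each $t\in[0,t_0]$ we have $(f,g+te)\in\mathcal U(\alpha,M,\rho)$, and each $z$ with $g(z)+te\in K$ satisfies at least one of the conditions*

(a) $f(z)\ge f(\bar x)+\Delta$;

(b) $f(z)=f_0(z)+Md(z,\bar x)$ *and* $u(z)+s\,d(z,\bar x)\ge u(\bar x)+(\lambda-\epsilon)(t+\rho\, d(z,\bar x))$.

*Proof.* By the definition of $v$ there is $\beta\in(0,\min\{\alpha/4,r_0\})$ such that
$$f_0(z)\ge v-\alpha/4\quad\text{whenever }\varphi_0(z)\le3\beta.\tag{3.4}$$
Choose $\eta\in(0,\epsilon]$ with $(L+4)\eta\le\beta$. Then choose $(x,c)\in T(\eta)$ with $|\nabla(u+\lambda\varphi_c)|(x)<s$.

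Apply Lemma 3.3 with $\eta$ in place of $\epsilon$ to obtain $\bar x,b,e,r$. Since $\varphi_c(x)\le2\eta$, we have $\varphi_0(\bar x)\le\|b\|\le4\eta\le\beta$. By (H2), $f_0(\bar x)\le v+\eta+L\eta\le v+\beta$. Thus $\bar x\in S(\beta)\subset S(r_0)$. Define
$$f(z)=f_0(z)+\min\{Md(z,\bar x),\alpha\},\qquad g(z)=g_0(z)+b+\min\{\rho\, d(z,\bar x),\beta\}\,e.\tag{3.5}$$
Then $g(\bar x)\in K$ and $f(\bar x)=f_0(\bar x)\le v+\alpha$.

Put $t_0=\min\{\beta,r/2\}$. Choose $r'\in(0,\min\{r,\alpha/M\}]$ with $\rho r'\le t_0$, and put $\Delta=\min\{(M-L)r',\alpha/2\}$.

Let $t\in[0,t_0]$. Then $\|g+te-g_0\|\le3\beta\le\alpha$ on $X$, so $(f,g+te)\in\mathcal U(\alpha,M,\rho)$. Let $g(z)+te\in K$, which implies $\varphi_0(z)\le3\beta$. Write $D=d(z,\bar x)$. There are three cases.

If $D>\alpha/M$, then (3.4) gives
$$f(z)=f_0(z)+\alpha\ge v+3\alpha/4\ge f(\bar x)+\alpha/2,$$
so (a) holds.

If $r'<D\le\alpha/M$, then $D\le r_0$. By (H2), $f(z)\ge f(\bar x)+(M-L)D$, so again (a) holds.

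If $D\le r'$, neither minimum in (3.5) is truncated. Hence $g_0(z)+b+(t+\rho D)e\in K$, where $t+\rho D\le r$. Now (3.2) gives (b). ∎

## 4. PROOFS OF THE MAIN RESULTS

**Proof of Theorem 2.1.** Fix $\lambda_1\in(\bar\lambda,\lambda_0)$, so that $f_0+\lambda_1\varphi_0\ge v$. Choose $\eta>0$ such that
$$|\nabla(f_0+\lambda_0\varphi_c)|^\diamond(x)>M+\lambda_0\rho+\kappa\quad\text{for all }(x,c)\in T(\eta).\tag{4.1}$$
Choose $\alpha>0$ with $(3+2\lambda_0)\alpha\le\eta\min\{1,\lambda_0-\lambda_1\}$.

Let $(f,g)\in\mathcal U(\alpha,M,\rho)$, and put $\psi=\psi_{\lambda_0}^{f,g}$ and $h=f_0+\lambda_0\varphi_0$. We have $|\psi-h|\le(1+\lambda_0)\alpha$ and $\inf h=v$. Thus $\psi$ is lower semicontinuous and bounded below, and
$$\inf\psi\le v+(1+\lambda_0)\alpha.\tag{4.2}$$

Let $x$ be an $\alpha$-minimizer of $\psi$, and let $y$ be given by (3.1) for $\psi$, $x$ and $\kappa$. Then $h(y)\le v+(3+2\lambda_0)\alpha$. Since
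$$f_0(y)\le h(y),\qquad(\lambda_0-\lambda_1)\varphi_0(y)\le h(y)-v,$$
we get $y\in S(\eta)$.

Put $c=g(y)-g_0(y)$. Then $\|c\|\le\eta$, $\varphi_c(y)=d_K(g(y))$, and $\|g(z)-g_0(z)-c\|\le\rho\, d(z,y)$ for all $z$. Consequently, for all $z$,
$$-\kappa d(z,y)\le\psi(z)-\psi(y)\le(f_0+\lambda_0\varphi_c)(z)-(f_0+\lambda_0\varphi_c)(y)+(M+\lambda_0\rho)d(z,y).$$
By (4.1), $(y,c)\notin T(\eta)$. Hence $\varphi_c(y)=0$, that is, $g(y)\in K$. The first inequality in (3.1) is now (2.4) for $\lambda=\lambda_0$.

Letting $\psi(x)$ tend to $\inf\psi$, we obtain $\mathrm{val}(f,g)=\inf\psi$. For $\lambda\ge\lambda_0$ we have $\psi\le\psi_\lambda^{f,g}$, so $\inf\psi_\lambda^{f,g}=\inf\psi=\mathrm{val}(f,g)$. Every $\alpha$-minimizer of $\psi_\lambda^{f,g}$ is therefore an $\alpha$-minimizer of $\psi$, and (2.4) follows. ∎

**Proof of Theorem 2.2.** Write $\tau=\tau(M,\rho)$. We proceed in three steps.

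**Step 1.** *No $\mu\in(0,\tau)$ is $(M,\rho)$-stable.* Choose $\lambda\in(\mu,\tau)$. By Lemma 3.1, $\sigma(\lambda)<M+\lambda\rho$. So there is $\epsilon>0$ such that
$$\mu<\lambda-\epsilon,\qquad s:=M+(\lambda-\epsilon)\rho>\sigma(\lambda).$$
Let $\alpha\in(0,Mr_0]$ be arbitrary, and apply Proposition 3.1 with $u=f_0$.

In case (b) the terms containing $\rho$ cancel, leaving $f(z)\ge f(\bar x)+(\lambda-\epsilon)t$. If $(\lambda-\epsilon)t\le\Delta$, the same inequality holds in case (a). Since $g(\bar x)\in K$, for all small $t>0$ we obtain
$$\mathrm{val}(f,g+te)\ge f(\bar x)+(\lambda-\epsilon)t>f(\bar x)+\mu t\ge\psi_\mu^{f,g+te}(\bar x).\tag{4.3}$$
As $(f,g+te)\in\mathcal U(\alpha,M,\rho)$ and $\alpha$ can be arbitrarily small, $\mu$ is not stable.

**Step 2.** *Assertions 1 and 2.* By Step 1 and (2.3), $\Lambda(M,\rho)\ge\max\{\bar\lambda,\tau\}$. Conversely, let $\lambda_0>\max\{\bar\lambda,\tau\}$. Then $\kappa_0=\sigma(\lambda_0)-M-\lambda_0\rho>0$ by Lemma 3.1, and Theorem 2.1 applies with every $\kappa\in(0,\kappa_0)$. So $\lambda_0$ is stable. This proves assertion 1 and the positive part of assertion 3. Assertion 2 follows from Lemmas 3.1 and 3.2.

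**Step 3.** *Optimality of $\kappa_0$.* Suppose that the conclusion of Theorem 2.1 holds with some $\kappa,\alpha>0$. Let $(\tilde f,g)\in\mathcal U(\alpha/3,M+\kappa,\rho)$ and put
$$f=f_0+\frac{M}{M+\kappa}(\tilde f-f_0).$$
Then $(f,g)\in\mathcal U(\alpha,M,\rho)$. The function $\tilde f-f$ is $\kappa$-Lipschitz and bounded in absolute value by $\alpha/3$.

Every $(\alpha/3)$-minimizer $x$ of $\psi_{\lambda_0}^{\tilde f,g}$ is thus an $\alpha$-minimizer of $\psi_{\lambda_0}^{f,g}$. The feasible point $y$ in (2.4) satisfies
$$\tilde f(y)\le f(y)+\kappa d(x,y)+(\tilde f-f)(x)\le\psi_{\lambda_0}^{\tilde f,g}(x).$$
Hence $\lambda_0$ is $(M+\kappa,\rho)$-stable. By Step 1, $\lambda_0\ge\tau(M+\kappa,\rho)$. Lemma 3.1 then gives $\sigma(\lambda_0)\ge M+\kappa+\lambda_0\rho$, that is, $\kappa\le\kappa_0$. ∎

**Proof of Theorem 2.3.** We may assume that $\alpha\le Mr_0$. Choose $\epsilon\in(0,1)$ and $s$ with $\gamma<s<(1-\epsilon)\rho$. Apply Proposition 3.1 with $u=0$ and $\lambda=1$. In case (b),
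$$s\,d(z,\bar x)\ge(1-\epsilon)t+(1-\epsilon)\rho\, d(z,\bar x),$$
which forces $t=0$ and $z=\bar x$. So $\bar x$ is the unique minimizer of $f$ on $g^{-1}(K)$. For $t\in(0,t_0]$ every feasible point satisfies (a). ∎

**Proof of Corollary 2.1.** Let $\gamma>0$ and $M>0$. Increasing $M$, we may assume that $M>L$. Fix $\rho\in(0,\gamma)$ and $\lambda_0>\Lambda(M,\rho)$. By Theorem 2.2, the conclusion of Theorem 2.1 holds with some $\kappa>0$ and $\alpha\in(0,\rho]$. Then (G) holds with $\delta=\min\{\alpha,\kappa\epsilon\}$.

Moreover, for $(f,g)\in\mathcal U(\alpha/2,M,\alpha/2)$ and $\|c\|\le\alpha/2$ we have $\mathrm{val}(f,g+c)=\inf\psi_{\lambda_0}^{f,g+c}$. The right-hand side is $\lambda_0$-Lipschitz in $c$. Thus 1 implies 2 and 4.

Suppose that (G) holds, and fix $M>0$. For $\lambda\ge\max\{\lambda_0,\lambda_*\}$ the functions $\psi_\lambda^{f,g}$ in (G) are bounded below. Applying (G) along a minimizing sequence gives $\mathrm{val}(f,g)=\inf\psi_\lambda^{f,g}$. Hence, without any use of (H2),
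$$\text{(G) implies that }\Lambda(M,0)<\infty\text{ for all }M>0.\tag{4.4}$$
So 2 implies 3. By Theorem 2.2, 3 implies 1. Finally, if $\gamma=0$, then Theorem 2.3 with $\rho=\alpha$ contradicts 4. ∎

**Proof of Theorem 2.4.** The first assertion follows from Theorem 2.1.

Let $\Sigma(\lambda)<M$, $0<\mu<\lambda$ and $\alpha>0$. Choose $\eta>0$ such that $(1+2\lambda)\eta\le\alpha/2$ and $f_0\ge v-\alpha/2$ on $\{\varphi_0\le\eta\}$. Choose $(x,c)\in T(\eta)$ such that $h=f_0+\lambda\varphi_c$ satisfies $|\nabla h|^\diamond(x)<M$. Note that $h(x)\le v+\alpha/2$. Put
$$f=f_0+\min\{Md(\cdot,x),\alpha\},\qquad g=g_0+c,$$
so that $(f,g)\in\mathcal U(\alpha,M,0)$. If $g(z)\in K$, then $\varphi_c(z)=0$ and $\varphi_0(z)\le\eta$. Hence
$$f_0(z)+Md(z,x)=h(z)+Md(z,x)\ge h(x),\qquad f_0(z)+\alpha\ge v+\alpha/2\ge h(x).$$
Therefore $\mathrm{val}(f,g)\ge h(x)>\psi_\mu^{f,g}(x)$, and $\mu$ is not stable.

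If $\bar\lambda<\infty$ and $\sup_{\lambda>\bar\lambda}\Sigma(\lambda)=\infty$, then Theorem 2.1 applies for each $M$ with suitable $\lambda_0$ and small $\rho,\kappa>0$. It gives (G) with $\alpha\le\rho$ and $\delta=\min\{\alpha,\kappa\epsilon\}$.

Conversely, let (G) hold. By (4.4) and (2.3), $\bar\lambda\le\Lambda(M,0)<\infty$ for each $M>0$. By the second assertion, $\Sigma(\lambda)\ge M$ for all $\lambda>\Lambda(M,0)$. ∎

**Proof of Theorem 2.5.** Let $u$ be $f_0$ or $0$, and let $\lambda>0$. We claim that
$$\lim_{\eta\to0+}\inf_{T(\eta)}|\nabla(u+\lambda\varphi_c)|(x)=\lim_{\eta\to0+}\inf_{N(\eta)}\|u'(x)+\lambda y^*\circ g_0'(x)\|.\tag{4.5}$$

Let $x\in S(r_0)$ and $w=g_0(x)+c$. The function $\xi\mapsto(u+\lambda\varphi_c)(x+\xi)$ differs by $o(\|\xi\|)$ from the continuous convex function
$$\xi\mapsto u(x)+u'(x)\xi+\lambda d_K(w+g_0'(x)\xi).$$
The slope of a continuous convex function is the least norm of its subgradients. By the convex chain rule,
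$$|\nabla(u+\lambda\varphi_c)|(x)=\min\{\|u'(x)+\lambda y^*\circ g_0'(x)\|:\ y^*\in\partial d_K(w)\}.\tag{4.6}$$

If $(x,c)\in T(\eta)$, then $w\notin K$. So each $y^*\in\partial d_K(w)$ has norm one and satisfies $\sup_Ky^*\le y^*(w)\le y^*(g_0(x))+\eta$. Thus $(x,y^*)\in N(\eta)$, which proves "$\ge$" in (4.5).

For the reverse inequality, let $0<t\le\min\{1/4,r_0\}$ and $(x,y^*)\in N(t^3)$. Choose a unit vector $e$ with $y^*(e)\ge1-t^3$, and put $w=g_0(x)+te$. The affine function $\ell=y^*-\sup_Ky^*$ satisfies $\ell\le d_K$, and
$$t-2t^3\le\ell(w)\le d_K(w)\le t+t^3 .$$
So $y^*$ is a $3t^3$-subgradient of $d_K$ at $w$.

The Brøndsted–Rockafellar theorem [2] states that for an $\epsilon$-subgradient $y^*$ at $w$ of a proper lower semicontinuous convex function on a Banach space, and for any $t>0$, there is a subgradient within $t$ of $y^*$ at a point within $\epsilon/t$ of $w$. We obtain $w_1$ and $y_1^*\in\partial d_K(w_1)$ with $\|w_1-w\|\le3t^2$ and $\|y_1^*-y^*\|\le t$.

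Then $d_K(w_1)\ge t-2t^3-3t^2>0$. So $(x,c)\in T(2t)$ for $c=w_1-g_0(x)$. By (4.6),
$$|\nabla(u+\lambda\varphi_c)|(x)\le\|u'(x)+\lambda y^*\circ g_0'(x)\|+\lambda t\|g_0'(x)\|.$$
Since $g_0'$ is bounded on $S(r_0)$, letting $t\to0$ proves (4.5). The choice $u=0$, $\lambda=1$ gives the formula for $\gamma$.

Now take $u=f_0$ and write $\tau=\tau(M,\rho)$. If $0<\lambda<\tau$, then by Lemma 3.1 and (4.5) the number $\lambda$ belongs to the set in the formula for $\tau$, for every small $\eta$.

If $\lambda>\tau$, there is $\eta\in(0,r_0]$ such that $\|f_0'(x)/\lambda+y^*\circ g_0'(x)\|>M/\lambda+\rho$ on $N(\eta)$. As $\|f_0'(x)\|\le L<M$, for every $\mu\ge\lambda$ we get on $N(\eta)$
$$\|f_0'(x)/\mu+y^*\circ g_0'(x)\|>M/\lambda+\rho-M(1/\lambda-1/\mu)=M/\mu+\rho .$$
Hence the supremum for this $\eta$ is at most $\lambda$. ∎

## 5. ONE SCALAR CONSTRAINT AND EXAMPLES

We recall the setting of [20]. The functions $f_0,g_0$ are real and locally Lipschitz on a Banach space $E$, and $K$ is $\{c_0\}$ or $(-\infty,c_0]$. One has $f_0\ge\omega(\|\cdot\|)$, where $\omega$ increases to infinity. There are a feasible point $\theta$ and a number $\bar M>\|\theta\|+4$ such that $\omega(\bar M-4)>f_0(\theta)+4$ and $f_0$ is Lipschitz on $B=B(0,\bar M)$.

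The conclusion of [20, Theorems 2.1 and 2.2] is (G), with $\delta<\epsilon$, for problems posed on all of $E$. The admissible data are right-hand sides $c$ with $|c-c_0|\le\alpha$ and continuous $f,g$ such that $f\ge\omega(\|\cdot\|)$ and the restrictions to $B$ form a pair in $\mathcal U(\alpha,M,\alpha)$. We call this conclusion (Z).

Take $X=B$ in Section 2. Then (H1) and (H2) hold, $v\le f_0(\theta)$, and $S(1)$ lies in the interior of $B$. Let $g_0^\circ$ be the Clarke directional derivative [4], and put $\Xi(x)=\inf_{\|\xi\|\le1}g_0^\circ(x,\xi)$. The point $x$ is Clarke critical if and only if $\Xi(x)=0$.

**Proposition 5.1.** *In this setting (Z) holds if and only if $\gamma>0$. In that case $\delta$ can be taken proportional to $\epsilon$ for small $\epsilon$. The following two conditions together imply $\gamma>0$.*

(i) *No solution $x$ with $g_0(x)=c_0$ is a Clarke critical point of $g_0$.*

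(ii) *For some $a_0<c_0<b_0$, every sequence with $\|x_k\|<\bar M$, $a_0\le g_0(x_k)\le b_0$ and $\Xi(x_k)\to0$ has a convergent subsequence.*

*Proof.* Let $\gamma>0$. We may assume that $M>L$. Fix $\rho\in(0,\gamma)$, and take $\lambda_0,\kappa,\alpha$ from Theorems 2.2 and 2.1, with $(1+\lambda_0)\alpha\le1$. For data of size $\min\{\alpha/2,\rho\}$ in (Z), the pair $(f,g+c_0-c)$ restricted to $B$ belongs to $\mathcal U(\alpha,M,\rho)$.

By Theorem 2.1 and (4.2), for $\lambda\ge\lambda_0$ the infimum of the penalty function over $B$ is at most $v+1$. Outside $B$ this function exceeds $v+4$. So the infima over $B$ and $E$ agree, and all $1$-minimizers lie in $B$. Hence (Z) holds with $\delta=\min\{\alpha,\kappa\epsilon,\epsilon/2\}$.

Let $\gamma=0$ and $M>L$, so that $\tau(M,0)=\infty$. Apply Step 1 of the proof of Theorem 2.2 with $\rho=0$, any $\mu>0$ and any small $\alpha$. The formulas (3.5) define admissible data on all of $E$, since $f\ge f_0$ and $g-g_0$ is constant. For small $t$ the right-hand side of (4.3) is at most $v+1$, while $f>v+4$ outside $B$. So the constrained infimum over $E$ exceeds the penalized infimum, and (Z) fails.

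Finally, assume (i) and (ii), and suppose that $\gamma=0$. There are $(x_k,c_k)\in T(1/k)$ with $|\nabla\varphi_{c_k}|(x_k)\to0$. For either choice of $K$ we have $g_0(x_k)\to c_0$. Near $x_k$ the function $\varphi_{c_k}$ equals $g_0$ or $-g_0$ up to a constant.

The definition of $g_0^\circ$ and the identity $(-g_0)^\circ(x,\xi)=g_0^\circ(x,-\xi)$ give $0\ge\Xi(x)\ge-|\nabla(\pm g_0)|(x)$ at interior points of $B$. So $\Xi(x_k)\to0$, and by (ii) a subsequence converges to some $x_*$. Then $g_0(x_*)=c_0$ and $f_0(x_*)\le v$, so $x_*$ is a solution. Upper semicontinuity of $g_0^\circ(\cdot,\xi)$ gives $\Xi(x_*)=0$, contrary to (i). ∎

**Remark 5.1.** For an equality constraint, (i) and (ii) follow from (A4) and (A6) of [20]. Thus Proposition 5.1 contains [20, Theorem 2.1]. The assumption (A2) made there, and the noncriticality of $\theta$ in (A0), are not needed. For an inequality constraint it gives [20, Theorem 2.2] with (A6) in place of (A7). Example 5.3 shows that some such change is necessary.

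**Example 5.1.** Let $X=\ell^2$, $K=\{0\}$, $f_0(x)=\|x\|$ and $g_0(x)=|x_1|-|x_2|$. The unique solution $0$ is Clarke critical. So is every point of the infinite-dimensional subspace $x_1=x_2=0$. Hence both (i) and (ii) fail.

Here $v=\bar\lambda=0$ and $L=1$. The slopes of $g_0$ and $-g_0$ are at least $1$ everywhere and equal $1$ at $0$, so $\gamma=1$. For $\lambda\ge1$ and $c>0$ the slope of $f_0+\lambda\varphi_c$ at $0$ is $\lambda-1$. Together with Lemma 3.1 this gives $\sigma(\lambda)=\lambda-1$. By Theorem 2.2, for $M>1$,
$$\Lambda(M,\rho)=\frac{M+1}{1-\rho}\ \text{ if }\rho<1,\qquad\Lambda(M,\rho)=\infty\ \text{ if }\rho\ge1 .$$
In particular, the upper bound in (2.5) is attained.

**Example 5.2.** The condition $M>L$ in Theorem 2.2 cannot be replaced by $M>pL$ with a fixed $p<1$. Let $0<M<1$, and choose $a>0$ with $Ma\le1-M$. On $X=\mathbb R^2$ take $K=\{0\}$ and
$$f_0(x)=|x_2|,\qquad g_0(x)=\mathrm{sign}(x_1)\,(|x_1|-a|x_2|)_+ .$$
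Then $L=1$. The function $g_0$ vanishes near each point $(0,x_2)$ with $x_2\ne0$, so $\gamma=0$.

Let $g=g_0+c$ and $\mathrm{Lip}(f-f_0)\le M$. The point $y=(-c,0)$ is feasible. For every $x$ we have $|x_1+c|\le|g(x)|+a|x_2|$, and therefore
$$f(y)\le f(x)-|x_2|+M(|x_1+c|+|x_2|)\le f(x)+M|g(x)|.$$
Thus $\Lambda(M,0)\le M$, although $\gamma=0$.

**Example 5.3.** Theorem 2.2 of [20] assumes the Palais–Smale condition only where $c_0\le g_0\le b_0$; this is its assumption (A7). That does not suffice. Let $e_k$ be the standard unit vectors of $E=\ell^2$. Put $c_0=0$, $b_0=1/4$, $K=(-\infty,0]$, $\omega(t)=t$ and
$$f_0(x)=\max\{\|x\|,2\},\qquad g_0(x)=\inf_{k\ge4}\,(\|x-e_k\|-1/k).$$
Near any $x$ with $0\le g_0(x)\le1/4$, the function $g_0$ coincides with $\|\cdot-e_k\|-1/k$ for a single $k$, and $x\ne e_k$. So $\Xi(x)=-1$ at all such points. The assumptions (A0), (A1), (A3), (A5) and (A7) of [20] therefore hold.

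Given $\alpha\in(0,1]$ and $\lambda>0$, choose $k\ge5$ and $t>0$ with $1/k+t\le\alpha$ and $\lambda t<\alpha$. Put
$$f=f_0+\min\{\|\cdot-e_k\|,\alpha\},\qquad g=g_0,\qquad c=-1/k-t .$$
Every $z$ with $g(z)\le c$ lies within $1/4$ of some $e_j$ with $j<k$. Hence $\|z-e_k\|>1$ and $f(z)=2+\alpha$. The penalty function equals $2+\lambda t<2+\alpha$ at $e_k$. So (Z) fails for $M=1$. This agrees with Proposition 5.1, since the local minima $e_k$ of $g_0$ force $\gamma=0$.
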